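\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

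\title{Every Matrix Estimator Can Be Made Individually Fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual fairness (IF) is a Lipschitz condition on the treatment of individuals. In matrix estimation, individuals are the rows of a matrix that is seen only through sparse, noisy entries, and IF with respect to these latent rows was known only up to an additive estimation error. We show that it can hold exactly, at almost no cost in accuracy. Take any estimator whose data carry noise of constant order. We prove that there is a randomized estimator that is individually fair with respect to the latent rows, in Wasserstein distance and with constant $1+\delta$, and whose mean squared error is at most $1+\delta$ times as large at every matrix. It uses $O(\delta^{-2})$ times as many entries, and this order is optimal. No rank or incoherence assumption is needed, and fairness holds for every matrix and every bounded noise law. Given a second independent sample, a polynomial-time wrapper achieves the same guarantee up to the cost of estimating one number per individual. Among the $\ell^q$ metrics, only the Euclidean metric admits such a result.
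\end{abstract}

\section{Introduction}

Algorithms that rank, admit or recommend are expected to be fair as well as accurate. One standard of fairness is \emph{individual fairness (IF)}, due to Dwork et al.~\cite{dwork}. A map $f$ from individuals to distributions over outcomes meets this standard if
\begin{equation}\label{eq:if}
D(f(a),f(b))\le L\cdot d(a,b)\qquad\text{for all individuals }a,b,
\end{equation}
where $d$ compares individuals and $D$ compares distributions. In practice, the features that make two people similar are seldom observed in full. The algorithm sees a few noisy measurements of each person, and it uses \emph{matrix estimation (ME)} to fill in the rest.

Zhang, Cen and Shah~\cite{zcs} asked whether this step can deliver IF without costing accuracy. They studied one estimator, singular value thresholding (SVT), and distinguished IF with respect to the observations $Z$ from IF with respect to the latent matrix $A$. For the latter, their guarantee is \eqref{eq:if} plus a multiple of the largest row error $\max_i\norm{\hat A_i-A_i}$. This term does not vanish as the matrix grows. Even when each row is constant, a row error of order $p^{-1/2}$ is unavoidable if a fraction $p$ of the entries is observed with noise. The guarantee is therefore weakest for the most similar individuals.

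In this work, we answer the question for arbitrary estimators and arbitrary matrices, with no additive term in \eqref{eq:if}. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{Exact IF with respect to latent covariates.} In Sections~\ref{sec:dha}--\ref{sec:latent}, we construct estimators whose output distribution is a $(1+\delta)$-Lipschitz function of the latent features. The constant does not depend on the dimension, the sampling rate or the noise law.

\item \textbf{Any attainable accuracy can be attained fairly.} Theorem~\ref{thm:main} matches any estimator based on noisy data by a fair one. The error grows by a factor of at most $1+\delta$ at every matrix, and the sampling rate by a factor $O(\delta^{-2})$. Consequently, IF leaves the minimax rate of every star-shaped, row-exchangeable class unchanged.

\item \textbf{A polynomial-time wrapper.} Theorem~\ref{thm:wrapper} needs only the output of the given estimator and one further sample. It applies to SVT, to convex relaxations and to neural networks alike.

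\item \textbf{Matching limits.} Proposition~\ref{prop:limits} shows that the Lipschitz constant cannot go below $1$, that the factor $\delta^{-2}$ is necessary, and that the result fails in $\ell^q$ for every $q\ne2$.
\end{itemize}

\section{Related Work}

\textbf{Matrix estimation (ME).} Optimal or nearly optimal rates are known for low-rank matrices \cite{klt}, nuclear norm balls \cite{chatterjee} and graphons \cite{glz}, and the sample size needed for exact completion was recently settled \cite{hariri,yan}. These results concern accuracy alone. We treat the estimator as a black box.

\medskip\noindent
\textbf{Individual fairness (IF).} Friedler et al.~\cite{friedler} stress the gap between observed and latent features. The closest work to ours is \cite{zcs}, whose model we adopt. Besides the approximate guarantee above, it bounds the $\ell^1$-to-$\ell^2$ Lipschitz constant of SVT on the observed rows. Our bound for observed rows uses a different metric and is not comparable. Petersen et al.~\cite{petersen} post-process predictions for IF when similarities are known. Trade-offs involving statistical parity are studied in \cite{chzhen,xu}. We know of no earlier result that combines exact IF on the latent rows with the accuracy of an arbitrary estimator.

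\medskip\noindent
\textbf{Lipschitz algorithms.} Kumabe and Yoshida~\cite{kumabe} study randomized graph algorithms that are Lipschitz in Wasserstein distance as functions of their input. Here the Lipschitz variable is one that the algorithm never sees. Kipnis and Reeves~\cite{kipnis} approximate Gaussian Bayes estimators by Lipschitz ones, with a constant that depends on the prior.

\medskip\noindent
\textbf{Aggregation.} Our penalty, a variance plus a relative entropy, is that of $Q$-aggregation \cite{audibert,drz}. Lemma~\ref{lem:oracle} adapts the localized bounds of Catoni~\cite{catoni} and of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{mvz} to our loss. The use of the expected quadratic term $p\norm{u}^2$ in a loss comes from \cite{klt}. Uniform dithering and Huber's loss are classical, and the mutual information bound that we use is due to Haussler and Opper~\cite{ho}.

\medskip\noindent
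\textbf{Permutations.} Comparing symmetric estimators with rules that act on one row at a time is a theme of compound decision theory \cite{gr}. Permanents are used for related comparisons in \cite{hnw}. We bound a permanent by matrix scaling, as Linial, Samorodnitsky and Wigderson~\cite{lsw} do.

\section{Problem Statement}

\subsection{Setup}

There are $m$ individuals, and individual $i$ is described by the row $A_i$ of an unknown matrix $A\in[-1,1]^{m\times n}$. Let $\cZ=[-1,1]\cup\{\emptyset\}$. A \emph{$p$-sample} of a vector or matrix $a\in[-1,1]^N$ is a random $z\in\cZ^N$ with independent coordinates such that
\[
\mathbb P(z_k\ne\emptyset)=p,\qquad \E[z_k\mid z_k\ne\emptyset]=a_k .
\]
The rate $p\in(0,1]$ is known. The conditional laws of the $z_k$, which we call the \emph{noise law}, are unknown and may differ from entry to entry.

An estimator $\Pi$ is a possibly randomized map from a $p$-sample $Z$ of $A$ to a matrix $\hat A\in[-1,1]^{m\times n}$. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and put
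\[
\MSE(\Pi;A)=\frac1{mn}\,\E\norm{\hat A-A}^2 .
\]
For a permutation $\sigma$, the matrix $A_\sigma$ has $i$-th row $A_{\sigma(i)}$. An estimator is \emph{symmetric} if permuting the rows of its data permutes the rows of its output, in law. Random relabeling makes any estimator symmetric and replaces its error by the average over labelings. A class of matrices is \emph{row-exchangeable} if it is closed under $A\mapsto A_\sigma$. Throughout, $C$ denotes an absolute constant.

\subsection{Individual Fairness}

We compare distributions in the Wasserstein distance $\cW(\mu,\mu')=\inf(\E\norm{X-X'}^2)^{1/2}$, where the infimum is over couplings of $X\sim\mu$ and $X'\sim\mu'$. We compare observations in the metric given by
\[
d(z,z')^2=\frac1p\Big(\sum_{k:\,z_k,z_k'\ne\emptyset}(z_k-z_k')^2+\#\{k:\text{exactly one of }z_k,z_k'\text{ is }\emptyset\}\Big).
\]
The factor $1/p$ compensates for the unobserved coordinates.

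\begin{definition}[IF with respect to observed covariates]
An estimator is \emph{$L$-fair on $Z$} if, for all $Z$, $i$ and $j$,
\[
\cW\big(\law(\hat A_i\mid Z),\law(\hat A_j\mid Z)\big)\le L\,d(Z_i,Z_j).
\]
\end{definition}

\begin{definition}[IF with respect to latent covariates]\label{def:latent}
An estimator is \emph{$L$-fair on $A$} if, for all $A\in[-1,1]^{m\times n}$, all noise laws, and all $i$ and $j$,
\[
\cW\big(\law(\hat A_i),\law(\hat A_j)\big)\le L\,\norm{A_i-A_j}.
\]
\end{definition}

\begin{remark}
The laws in Definition~\ref{def:latent} include the randomness of $Z$, whereas the definition in \cite{zcs} fixes $Z$. An exact guarantee requires this change. Under $\pm1$-valued noise, every possible $Z$ has positive probability when $A=0$. A guarantee for each fixed $Z$ would then force all individuals to be treated identically, whatever their data.
\end{remark}

The estimator that we compete with may use any kind of data, provided that those data are noisy.

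\begin{definition}[Noisy data]
A family of distributions $(P_a)_{a\in\cA}$, indexed by vectors or matrices, is \emph{$\kappa$-noisy} if $\KL(P_a\|P_{a'})\le\kappa\norm{a-a'}^2$ for all $a,a'\in\cA$.
\end{definition}

\noindent\textbf{Problem statement.} Given an estimator $T$ based on noisy data, find an estimator $\Pi$ that is fair on $Z$ and on $A$ and is nearly as accurate as $T$ at every matrix. Determine how large $p$ must be.

\subsection{Examples}

\begin{example}[Recommendation]\label{ex:rec}
Each user rates each item with probability $p_0$. A rating is $\pm1$ with mean $A_{ik}\in[-\frac12,\frac12]$. The $\chi^2$ divergence between signs with means $\alpha$ and $\beta$ is $(\alpha-\beta)^2/(1-\beta^2)$, and $\KL\le\chi^2$. So these data are $2p_0$-noisy.
\end{example}

\begin{example}[Admissions]
Each applicant takes each test with probability $p_0$, and scores have Gaussian errors of variance $s^2$. These data are $p_0/(2s^2)$-noisy. Fairness on $A$ asks that two applicants with nearly equal abilities have nearly equal prospects.
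\end{example}

In both examples, $\kappa$ is proportional to the sampling rate $p_0$ of the estimator that we wish to match.

\section{Main Results}

Section~\ref{sec:dha} defines the building block of all our estimators. Sections~\ref{sec:observed} and~\ref{sec:latent} show that it is fair. Section~\ref{sec:performance} uses it to match arbitrary estimators, and Section~\ref{sec:limits} gives lower bounds. Proofs are in the Appendix.

\subsection{Dithered Huber Aggregation}\label{sec:dha}

Fix $\delta\in(0,1]$ and set
\[
\nu=\frac{\delta}{10},\qquad \lambda=\frac{72}{\nu},\qquad \gamma=\frac{\nu p}{2\lambda}=\frac{\nu^2p}{144}.
\]
Let $\psi(t)=\max(-1,\min(1,t))$, and let $\Psi(t)=\int_0^t\psi$ be Huber's loss. A \emph{dictionary} consists of points $x_1,\dots,x_M\in[-1,1]^N$ and positive weights $\pi_1,\dots,\pi_M$ that sum to one. For a probability vector $\rho$ on $[M]$, write $\bar\rho=\sum_j\rho_jx_j$ and $\Var(\rho)=\sum_j\rho_j\norm{x_j-\bar\rho}^2$.

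Given a dictionary and an input $z\in\cZ^N$ with observed set $\Omega$, \textbf{dithered Huber aggregation (DHA)} has four steps.
\begin{enumerate}
\item Draw $U$ uniformly from $[-3,3]^N$. For $k\in\Omega$, let $\tilde z_k$ be $z_k+U_k$ clipped to $[-2,2]$. For $k\notin\Omega$, let $\tilde z_k=\emptyset$.
\item Form the loss
\[
\ell(u)=\frac p2\norm u^2+12\sum_{k\in\Omega}\Psi(\tilde z_k-u_k/2).
\]
\item Find the probability vector $\hat\rho$ that minimizes
\begin{equation}\label{eq:obj}
\ell(\bar\rho)+\nu p\,\Var(\rho)+\lambda\,\KL(\rho\|\pi).
\end{equation}
\item Output $G(\tilde z)=\sum_j\hat\rho_jx_j$.
\end{enumerate}
The objective \eqref{eq:obj} is strictly convex, because the concave part $-\nu p\norm{\bar\rho}^2$ of the variance is outweighed by $\frac p2\norm{\bar\rho}^2$.

Step 1 erases the noise law, since $\tilde z$ has the same distribution as if the observed entries had been noiseless. In Step 2, half of the expected curvature of $\ell$ is spread over all coordinates. The other half sits on exactly those coordinates where the data can move the estimate. This even split brings the Lipschitz constant close to $1$.

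\subsection{IF With Respect to Observed Covariates}\label{sec:observed}

\begin{theorem}\label{thm:observed}
Run DHA with any dictionary on $z,z'\in\cZ^N$, using the same $U$. Then
\[
\norm{G(\tilde z)-G(\tilde z')}\le4\,d(z,z').
\]
\end{theorem}

In particular, applying DHA with one dictionary to each row of $Z$ is $4$-fair on $Z$.

\subsection{IF With Respect to Latent Covariates}\label{sec:latent}

Theorem~\ref{thm:observed} says little about the latent rows. Two identical individuals typically have different entries observed, so that $d(Z_i,Z_j)$ is of order $\sqrt n$. The next result compares their latent features directly.

\begin{theorem}\label{thm:latent}
Let $z$ and $z'$ be $p$-samples of $a,a'\in[-1,1]^N$, with arbitrary and possibly different noise laws. For any dictionary,
\[
\cW\big(\law(G(\tilde z)),\law(G(\tilde z'))\big)\le(1+\delta)\norm{a-a'}.
\]
\end{theorem}

Fairness of the estimate passes to decisions based on it, by pushing an optimal coupling through the decision rule.

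\begin{corollary}\label{cor:downstream}
Let $\Pi$ be $L$-fair on $A$, and let $h$ be a fixed $K_1$-Lipschitz map from $[-1,1]^n$ to a metric space. Then the laws of $h(\hat A_i)$ and $h(\hat A_j)$ are within Wasserstein distance $LK_1\norm{A_i-A_j}$. In particular, if $i$ is accepted with probability $h(\hat A_i)\in[0,1]$, then
\[
|\mathbb P(i\text{ is accepted})-\mathbb P(j\text{ is accepted})|\le LK_1\norm{A_i-A_j}.
\]
\end{corollary}

\subsection{Performance Under Individual Fairness}\label{sec:performance}

The guarantees above hold for every dictionary, so the dictionary can be chosen for accuracy alone. Our main result is that this freedom suffices to match any estimator.

\begin{theorem}\label{thm:main}
Let $\cA\subset[-1,1]^{m\times n}$ be row-exchangeable, and let $(P_A)_{A\in\cA}$ be $\kappa$-noisy. Let $T$ be any estimator based on $Y\sim P_A$. Suppose that $\MSE(T;A)\le R(A)<\infty$ on $\cA$, where $R$ is invariant under row permutations. If $p\ge C\kappa/\delta^2$, then there is an estimator $\Pi$, based on a single $p$-sample, that is $4$-fair on $Z$, is $(1+\delta)$-fair on $A$, and satisfies
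\[
\MSE(\Pi;A)\le(1+\delta)R(A)\qquad\text{for every }A\in\cA\text{ and every noise law.}
\]
\end{theorem}

For a symmetric $T$ in either of our examples, we may take $R(A)=\MSE(T;A)$. Then $\Pi$ inherits every guarantee on the mean squared error of $T$, including adaptation to unknown rank or smoothness. Fairness holds on the whole cube, so it does not depend on the model $\cA$ being correct.

One can also keep the sampling rate fixed and pay a constant factor in the error. Let $R^*(\cA,p)=\inf_\Pi\sup\MSE(\Pi;A)$, where the supremum is over $A\in\cA$ and all noise laws. Let $R^*_\delta(\cA,p)$ be the same infimum over estimators that are $4$-fair on $Z$ and $(1+\delta)$-fair on $A$.

\begin{corollary}\label{cor:minimax}
Let $\cA$ be row-exchangeable and star-shaped, meaning that $t\cA\subset\cA$ for $t\in[0,1]$. Then, for every $p$,
\[
R^*(\cA,p)\le R^*_\delta(\cA,p)\le C\delta^{-2}R^*(\cA,p).
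\]
\end{corollary}

This covers bounded rank, nuclear norm and max-norm balls, block models, H\"older latent variable models and permuted monotone matrices.

Theorem~\ref{thm:main} rests on a minimax argument and does not give an efficient algorithm. For an efficient one, let $B\in[-1,1]^{m\times n}$ be a \emph{pilot} estimate that is independent of $Z$. When entries are sampled with replacement, a Poisson number of times each, splitting the sample at random provides this independence. The \textbf{wrapper} has two steps.
\begin{enumerate}
\item Put $K_{ij}=\exp(-\frac\gamma2\norm{B_i-B_j}^2)$, and find $w>0$ such that $(w_iK_{ij}w_j)$ is doubly stochastic.
\item Obtain $\hat A_i$ by applying DHA to $Z_i$, with dictionary $B_1,\dots,B_m$ and weights $\pi_j\propto w_j$.
\end{enumerate}
Both steps consist of convex programs in $m$ variables, which can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. We state the result for exact solutions. Rounding each row by $\varepsilon$ adds at most $2\varepsilon$ to the fairness bounds.

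\begin{theorem}\label{thm:wrapper}
The wrapper $\Pi$ is $4$-fair on $Z$ and $(1+\delta)$-fair on $A$, even conditionally on $B$. Its error satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item For every $A$, every pilot $B$ and every individual $i$,
\[
\E\big[\norm{\hat A_i-A_i}^2\mid B\big]\le(1+\delta)\min_j\norm{B_j-A_i}^2+\frac{C\log m}{\delta p}.
\]
\item Suppose that $B=T(Y)$, where $T$ is symmetric and $Y$ has independent rows $Y_i\sim P_{A_i}$ from a $\kappa$-noisy family. If $p\ge C\kappa/\delta^2$, then
\[
\MSE(\Pi;A)\le(1+\delta)\,\MSE(T;A)+\frac{C}{\delta np}.
\]
\end{enumerate}
\end{theorem}

Part (a) assumes nothing about how the pilot was produced, and it protects each individual separately. Part (b) removes the logarithm. What remains has order $1/(np)$, which is the error of estimating a single number from one individual's $np$ noisy observations.

\subsection{Limits}\label{sec:limits}

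Let $\bar A$ be the matrix each of whose rows is the average row of $A$. For $q\in[1,\infty]$, define fairness \emph{in $\ell^q$} by using $\norm{\cdot}_q$ on both sides of Definition~\ref{def:latent}. Define the \emph{$\ell^q$ error} as $\E\sum_i\norm{\hat A_i-A_i}_q^2$.

\begin{proposition}\label{prop:limits}
If $\Pi$ is $L$-fair on $A$ with $L<1$, then for every $A$ and $p$,
\[
\MSE(\Pi;A)\ge(1-L)^2\,\frac{\norm{A-\bar A}^2}{mn}.
\]
Further, fix $p_0,p\in(0,1]$ and $S,L\ge1$. In each case below, there are a matrix $A$ and a symmetric estimator $T$ based on a $p_0$-sample with the following property. No estimator based on a $p$-sample is $L$-fair on $A$ in $\ell^q$ and has $\ell^q$ error at $A$ within a factor $S$ of that of $T$.
\begin{enumerate}[label=(\alph*)]
\item The noise is as in Example~\ref{ex:rec}, $q=2$, $L=1+\delta$ and $p\le p_0/(4\delta^2)$.
\item The noise is as in Example~\ref{ex:rec} and $q\ne2$.
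\item The observed entries are noiseless, $q=2$ and $p\le1/16$.
\end{enumerate}
\end{proposition}

Case (a) shows that the factor $\delta^{-2}$ in Theorem~\ref{thm:main} is optimal. Cases (b) and (c) show that the theorem needs both the Euclidean metric and the noise in the data of $T$.

\section{Discussion}

\textbf{Combining the results.} The trade-off between IF and accuracy has a threshold at $L=1$. Below it, a fair estimator must pull individuals together, and the resulting bias persists at any sample size. Just above it, matching every estimator costs a factor $\Theta((L-1)^{-2})$ in the sampling rate, whatever the dimensions.

\medskip\noindent
\textbf{When the constant factor disappears.} Suppose that the pilot's mean squared error is of larger order than $(\log m)/(np)$, as is typical in nonparametric models. Then we may let $\delta\to0$ slowly in Theorem~\ref{thm:wrapper}(a). The fairness constant is $1+o(1)$, and the error is at most $1+o(1)$ times that of the pilot.

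\medskip\noindent
\textbf{Robustness.} The estimator of Theorem~\ref{thm:main} obeys Theorems~\ref{thm:observed} and~\ref{thm:latent} as a function of the whole matrix. Altering $k$ entries of $Z$ therefore moves $\hat A$ by at most $8\sqrt{k/p}$. Also, for any $A'$ in the cube and any $A\in\cA$,
\[
\MSE(\Pi;A')^{1/2}\le\big((1+\delta)R(A)\big)^{1/2}+(2+\delta)\norm{A-A'}/\sqrt{mn}.
\]
Thus $\Pi$ tolerates corrupted data and a misspecified model even if $T$ does not.

\medskip\noindent
\textbf{Scope.} Fairness on $A$ concerns an individual's prospects before the measurements are taken. The rule $h$ in Corollary~\ref{cor:downstream} may be trained on independent data, including the wrapper's pilot, but not on $Z$. We have not optimized the constants, and we report no experiments.

\section{Conclusion}

For noisy matrix estimation in the Euclidean metric, exact individual fairness with respect to latent features is compatible with the accuracy of any estimator. A Lipschitz constant of $1+\delta$ costs a factor $\Theta(\delta^{-2})$ in data in the worst case. With an independent pilot, the conversion takes polynomial time. Whether it can be done in polynomial time from a single sample, with each entry seen at most once, remains open.

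\appendix
\section{Appendix}

Throughout, $\nu\le1/10$. We choose $C$ so that $p\ge C\kappa/\delta^2$ implies $\kappa\le\gamma/4$. Write $\omega_k=\mathbf 1\{k\in\Omega\}$, and read a product $\omega_k\psi(\cdot)$ as zero when $\omega_k=0$. For $u\in[-1,1]^N$,
\begin{equation}\label{eq:grad}
\nabla\ell(u)_k=pu_k-6\omega_k\psi(\tilde z_k-u_k/2)=pu_k-6\omega_k\psi(z_k+U_k-u_k/2).
\end{equation}
The second equality holds because clipping acts only where $\psi$ is already saturated. Let $a_\Omega\in\cZ^N$ denote $a$ with its entries outside $\Omega$ erased.

\subsection{Proof of Theorem~\ref{thm:observed}}

We begin with the optimality conditions. The objective \eqref{eq:obj} equals $g(\bar\rho)+\Phi(\rho)$, where
\[
g(u)=\ell(u)-\nu p\norm u^2,\qquad \Phi(\rho)=\nu p\sum_j\rho_j\norm{x_j}^2+\lambda\KL(\rho\|\pi).
\]

\begin{lemma}\label{lem:opt}
Let $\hat u=G(\tilde z)$. For every probability vector $\rho$,
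\begin{equation}\label{eq:opt}
\ip{\nabla g(\hat u)}{\bar\rho-\hat u}+\Phi(\rho)-\Phi(\hat\rho)=\lambda\KL(\rho\|\hat\rho).
\end{equation}
If $\hat u'=G(\tilde z')$ and $v=\hat u-\hat u'$, then
\begin{equation}\label{eq:stab}
(1-2\nu)p\norm v^2+\lambda\norm v_\infty^2\le\sum_k e_k,
\end{equation}
where $e_k=6v_k\big[\omega_k\psi(\tilde z_k-\hat u_k/2)-\omega_k'\psi(\tilde z_k'-\hat u_k'/2)\big]$.
\end{lemma}

\begin{proof}
The function $g$ is continuously differentiable and $t\log t$ has slope $-\infty$ at $0$, so every $\hat\rho_j$ is positive. By stationarity,
\[
\ip{\nabla g(\hat u)}{x_j}+\nu p\norm{x_j}^2+\lambda\log(\hat\rho_j/\pi_j)
\]
does not depend on $j$. Multiplying by $\rho_j-\hat\rho_j$ and summing gives \eqref{eq:opt}.

Apply \eqref{eq:opt} to each input, with $\rho$ the minimizer for the other input, and add. By \eqref{eq:grad},
\[
\sum_ke_k-(1-2\nu)p\norm v^2=\lambda\big(\KL(\hat\rho'\|\hat\rho)+\KL(\hat\rho\|\hat\rho')\big).
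\]
By Pinsker's inequality, the right side is at least $\lambda\norm{\hat\rho-\hat\rho'}_1^2$. This is at least $\lambda\norm v_\infty^2$, since the dictionary lies in the cube.
\end{proof}

\begin{lemma}\label{lem:coord}
Suppose that $z$ and $z'$ are dithered with the same $U$ and that $\omega_k=\omega_k'=1$. Put $\Delta_k=z_k-z_k'$. Then
\[
e_k\le3\Delta_k^2\cdot\mathbf 1\big\{|z_k+U_k-\hat u_k/2|\le1+|\Delta_k|\big\}.
\]
\end{lemma}

\begin{proof}
Let $t=z_k+U_k-\hat u_k/2$ and $t'=z_k'+U_k-\hat u_k'/2$, so that $t-t'=\Delta_k-v_k/2$. Since $\psi$ is nondecreasing and $1$-Lipschitz, there is a $\theta\in[0,1]$ with
\[
e_k=6v_k(\psi(t)-\psi(t'))=6\theta\,v_k(\Delta_k-v_k/2)\le3\Delta_k^2 .
\]
If $e_k>0$, then $v_k/2$ lies between $0$ and $\Delta_k$, so $|t-t'|\le|\Delta_k|$. Also $\psi(t)\ne\psi(t')$, so the segment from $t$ to $t'$ meets $[-1,1]$. Hence $|t|\le1+|\Delta_k|$.
\end{proof}

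\begin{proof}[Proof of Theorem~\ref{thm:observed}]
If coordinate $k$ is observed in both inputs, then $e_k\le3\Delta_k^2$. If it is observed in exactly one, then $e_k\le6|v_k|\le12$. Otherwise $e_k=0$. So \eqref{eq:stab} gives $\frac45p\norm v^2\le12p\,d(z,z')^2$, that is, $\norm v^2\le15\,d(z,z')^2$.
\end{proof}

The same calculation, with $\tilde z_k$ in place of $z_k+U_k$, shows that for any two dithered inputs with the same observed set,
\begin{equation}\label{eq:equi}
\norm{G(\tilde z)-G(\tilde z')}^2\le\frac4p\sum_{k\in\Omega}(\tilde z_k-\tilde z_k')^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:latent}}

\begin{lemma}\label{lem:dither}
If $z$ is a $p$-sample of $a$, then $\tilde z$ has the same law as it has for the noiseless sample $z=a_\Omega$. Moreover, $\E\nabla\ell(u)=2p(u-a)$ for every $u\in[-1,1]^N$.
\end{lemma}

\begin{proof}
Given $z_k\in[-1,1]$, the variable $\tilde z_k$ has density $1/6$ on $(-2,2)$ and atoms of mass $(1\pm z_k)/6$ at $\pm2$. This law is affine in $z_k$, so averaging over the noise replaces $z_k$ by $a_k$. The coordinates are independent, which proves the first claim.

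For $|t|\le2$, direct integration gives $\E\psi(t+U_k)=t/3$. So \eqref{eq:grad} has mean $pu_k-2p(a_k-u_k/2)=2p(u_k-a_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Draw one pair $(\Omega,U)$, and let $F(a)$ be the output of DHA on $a_\Omega$. By Lemma~\ref{lem:dither}, $(F(a),F(a'))$ is a coupling of the two laws in the theorem. We prove that
\begin{equation}\label{eq:coupling}
\big(\E\norm{F(a)-F(a')}^2\big)^{1/2}\le(1+\delta)\norm{a-a'}.
\end{equation}

Write $\hat u=F(a)$, and let $\hat u^{(k)}$ be the output when coordinate $k$ is also erased. Apply \eqref{eq:stab} to these two outputs. Lemma~\ref{lem:coord} gives $e_l\le0$ for $l\ne k$, and $e_k\le6|v_k|$. Hence $\lambda v_k^2\le6|v_k|$, that is,
\[
|\hat u_k-\hat u^{(k)}_k|\le6/\lambda .
\]

Now apply \eqref{eq:stab} to $F(a)$ and $F(a')$, and put $\Delta=a-a'$. By Lemma~\ref{lem:coord} and the last display,
\[
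e_k\le3\omega_k\Delta_k^2\cdot\mathbf 1\big\{|a_k+U_k-\hat u_k^{(k)}/2|\le1+|\Delta_k|+3/\lambda\big\}.
\]
The variables $\omega_k$, $U_k$ and $\hat u^{(k)}$ are independent, and $U_k$ has density $1/6$. So $\E e_k\le p\Delta_k^2(1+|\Delta_k|+3/\lambda)$. Summing over $k$,
\[
\E\norm{F(a)-F(a')}^2\le\frac{1+3/\lambda+\norm\Delta_\infty}{1-2\nu}\,\norm\Delta^2 .
\]
Divide the segment from $a$ to $a'$ into $r$ equal pieces, apply this bound to each piece, and use the triangle inequality in $L^2$. Letting $r\to\infty$ removes the term $\norm\Delta_\infty$. Finally, $(1+3/\lambda)/(1-2\nu)=(1+\delta/240)/(1-\delta/5)\le1+\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove an oracle inequality. Its complexity term is
\[
\Gamma(\rho,a)=\KL(\rho\|\pi)+\log\sum_j\pi_je^{-\gamma\norm{x_j-a}^2}.
\]
The second summand is nonpositive, and we will use it to cancel the first.

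\begin{lemma}\label{lem:oracle}
Let $z$ be a $p$-sample of $a$, and let $\hat u=G(\tilde z)$. For every nonrandom probability vector $\rho$,
\[
(1-3\nu)\,\E\norm{\hat u-a}^2\le(1+\nu)\norm{\bar\rho-a}^2+\nu\sum_j\rho_j\norm{x_j-a}^2+\frac\lambda p\,\Gamma(\rho,a).
\]
\end{lemma}

\begin{proof}
Put $u=\bar\rho$ and $\zeta=2p(u-a)-\nabla\ell(u)$. By Lemma~\ref{lem:dither}, $\zeta_k=V_k-\E V_k$, where $V_k=6\omega_k\psi(\tilde z_k-u_k/2)$. The $V_k$ are independent, with $|V_k|\le6$ and $\E V_k^2\le36p$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\begin{equation}\label{eq:mgf}
\E e^{t\zeta_k}\le e^{36pt^2}\qquad\text{for }|t|\le1/6 .
\end{equation}

The loss $\ell$ is $p$-strongly convex, so
\begin{align*}
\ip{\nabla\ell(\hat u)}{\hat u-u}&\ge\ip{\nabla\ell(u)}{\hat u-u}+p\norm{\hat u-u}^2\\
&=p\norm{\hat u-a}^2-p\norm{u-a}^2-\ip\zeta{\hat u-u}.
\end{align*}
On the other hand, \eqref{eq:opt} and the identity $\sum_j\rho_j\norm{x_j}^2=\Var(\rho)+\norm{\bar\rho}^2$ give
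\[
\ip{\nabla\ell(\hat u)}{\hat u-u}\le\nu p\big(\norm{\hat u-u}^2+\Var(\rho)-\Var(\hat\rho)\big)+\lambda\KL(\rho\|\pi)-\lambda\KL(\hat\rho\|\pi).
\]
Combine the two bounds and substitute $\Var(\hat\rho)=\sum_j\hat\rho_j\norm{x_j-a}^2-\norm{\hat u-a}^2$. With $\xi_j=\ip\zeta{x_j-a}-\nu p\norm{x_j-a}^2$, the result is
\begin{align*}
p\norm{\hat u-a}^2-p\norm{u-a}^2\le{}&\Big\{\sum_j\hat\rho_j\xi_j-\lambda\KL(\hat\rho\|\pi)\Big\}-\ip\zeta{u-a}+\lambda\KL(\rho\|\pi)\\
&+\nu p\big(\norm{\hat u-u}^2+\norm{\hat u-a}^2+\Var(\rho)\big).
\end{align*}

By the Gibbs variational principle, the term in braces is at most $\lambda\log\sum_j\pi_je^{\xi_j/\lambda}$. Since $2/\lambda\le1/6$, inequality \eqref{eq:mgf} gives
\[
\E e^{\xi_j/\lambda}\le\exp\Big(\Big(\frac{36p}{\lambda^2}-\frac{\nu p}\lambda\Big)\norm{x_j-a}^2\Big)=e^{-\gamma\norm{x_j-a}^2}.
\]
Take expectations, using Jensen's inequality for the logarithm, $\E\zeta=0$, and $\norm{\hat u-u}^2\le2\norm{\hat u-a}^2+2\norm{u-a}^2$. This yields
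\[
(1-3\nu)\,\E\norm{\hat u-a}^2\le(1+2\nu)\norm{u-a}^2+\nu\Var(\rho)+\frac\lambda p\,\Gamma(\rho,a),
\]
which is the claim, because $\Var(\rho)+\norm{u-a}^2=\sum_j\rho_j\norm{x_j-a}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply DHA to whole matrices, so $N=mn$. For a map $G$ of the dithered data, let $r(G,A)=\E\norm{G(\tilde Z)-A}^2/(mn)$. By Lemma~\ref{lem:dither}, this does not depend on the noise law.

\medskip\noindent\emph{Step 1: a single prior.} Let $\pi$ be a finitely supported distribution on $\cA$, and let $G_\pi$ be the DHA map with dictionary $\pi$. Draw $X\sim\pi$, then $Y\sim P_X$, and then an independent draw $X'$ from the posterior law of $X$ given $Y$. Let $\rho_a$ be the law of $X'$ given $X=a$. Let $b=\E\norm{X-\E[X\mid Y]}^2$ be the Bayes risk, so that $b\le mn\,\E R(X)$. Then
\[
\E\norm{X'-X}^2=2b,\qquad \E\norm{\bar\rho_X-X}^2\le b .
\]
The inequality follows from Jensen's inequality, since $\bar\rho_X=\E[\,\E[X\mid Y]\mid X]$.

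The marginal law of $X'$ is $\pi$. By data processing and then by convexity of the log-sum-exp function,
\begin{align*}
\E\,\KL(\rho_X\|\pi)=I(X;X')\le I(X;Y)&=-\E\log\sum_x\pi(x)\frac{dP_x}{dP_X}(Y)\\
&\le-\E\log\sum_x\pi(x)e^{-\KL(P_X\|P_x)} .
\end{align*}
Since $\KL(P_X\|P_x)\le\gamma\norm{x-X}^2$, it follows that $\E\,\Gamma(\rho_X,X)\le0$. Apply Lemma~\ref{lem:oracle} at each $a$ in the support of $\pi$, with $\rho=\rho_a$, and average over $\pi$. We obtain
\begin{equation}\label{eq:bayes}
\E\,r(G_\pi,X)\le\frac{1+3\nu}{1-3\nu}\cdot\frac b{mn}\le(1+\delta)\,\E R(X).
\end{equation}

\noindent\emph{Step 2: all matrices at once.} Let $\cG$ be the closed convex hull, in the uniform norm, of the DHA maps of all dictionaries. These maps are defined on the compact space $([-2,2]\cup\{\emptyset\})^N$ and take values in the cube. They are equicontinuous by \eqref{eq:equi}, so $\cG$ is compact. The inequality of Theorem~\ref{thm:observed} and inequality \eqref{eq:coupling} are preserved by convex combinations and uniform limits. They therefore hold for every $G\in\cG$.

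Fix a finite set $\cA_0\subset\cA$. The function
\[
(G,\pi)\mapsto\sum_{A\in\cA_0}\pi(A)\big[r(G,A)-(1+\delta)R(A)\big]
\]
is continuous, convex in $G$ and linear in $\pi$, and both variables range over compact convex sets. The minimax theorem \cite{sion} allows us to exchange $\min_G$ and $\max_\pi$. By \eqref{eq:bayes}, some $G\in\cG$ then satisfies $r(G,A)\le(1+\delta)R(A)$ for all $A\in\cA_0$. Each such constraint defines a closed subset of $\cG$. By compactness, one $G$ satisfies the constraints for all $A\in\cA$.

\medskip\noindent\emph{Step 3: symmetry and fairness.} The set $\cG$ is invariant under conjugation by row permutations. Replace $G$ by the average of its conjugates, and define $\Pi(Z)=G(\tilde Z)$. Then $\Pi$ is symmetric. The error bound persists, because $r$ is convex in $G$ and $R$ is invariant.

Let $\sigma$ swap $i$ and $j$. By \eqref{eq:coupling}, the outputs $\hat A$ under $A$ and $\hat A'$ under $A_\sigma$ can be coupled so that
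\[
\E\norm{\hat A-\hat A'}^2\le(1+\delta)^2\norm{A-A_\sigma}^2=2(1+\delta)^2\norm{A_i-A_j}^2 .
\]
By symmetry, $\hat A'_i$ has the law of $\hat A_j$, and $\hat A'_j$ has the law of $\hat A_i$. So rows $i$ and $j$ each contribute at least $\cW(\law(\hat A_i),\law(\hat A_j))^2$ to the left side. This proves fairness on $A$. Fairness on $Z$ follows in the same way from Theorem~\ref{thm:observed}, since $d(Z,Z_\sigma)^2=2\,d(Z_i,Z_j)^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The first inequality is trivial. For the second, let $T^*$ have worst-case error at most $R^*(\cA,p)+\varepsilon$. Put $t=(\gamma/(8p))^{1/2}$, which is an absolute multiple of $\delta$ and is at most $1/2$. Let $P_A$ be the law of a $\pm1$-valued $p$-sample of $tA$. By Example~\ref{ex:rec}, this family is $\kappa$-noisy with $\kappa=2pt^2=\gamma/4$.

Since $tA\in\cA$, the estimator $T^*/t$ estimates $A$ with mean squared error at most $(R^*(\cA,p)+\varepsilon)/t^2$. The proof of Theorem~\ref{thm:main} requires only $\kappa\le\gamma$. Apply it with this constant function $R$, and let $\varepsilon\to0$.
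\end{proof}

\subsection{Proof of Theorem~\ref{thm:wrapper}}

We use the theorem of Egorychev and Falikman \cite{egorychev,falikman}: every doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m$, which is at least $e^{-m}$.

\begin{proof}
The convex function $\frac12\sum_{i,j}K_{ij}e^{t_i+t_j}-\sum_it_i$ is coercive, because $K_{ii}=1$. At its minimizer, $w_i=e^{t_i}$ satisfies $w_i(Kw)_i=1$, so the scaling exists. From $K_{ii}=1$ we get $w_i\le1$. Then $(Kw)_i\le m$, so $w_i\ge1/m$ and $\pi_i\ge m^{-2}$.

Given $B$, the same DHA map is applied to every row, and $Z_i$ is a $p$-sample of $A_i$. Theorems~\ref{thm:observed} and~\ref{thm:latent} give fairness conditionally on $B$. Mixing the couplings over $B$ gives it unconditionally.

For (a), apply Lemma~\ref{lem:oracle} with $\rho$ the point mass at $j$. Here $\Gamma(\rho,A_i)\le2\log m$, $\lambda=720/\delta$ and $(1+2\nu)/(1-3\nu)\le1+\delta$.

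For (b), put $R=\E\norm{B-A}^2$, and let $H$ denote Shannon entropy. We will apply Lemma~\ref{lem:oracle} to row $i$ with a probability vector $Q_i$ that describes which pilot row appears to belong to individual $i$.

\medskip\noindent\emph{Step 1: the vectors $Q_i$.} The laws $P_{A_i}$ are mutually absolutely continuous. Let $f_i$ be their positive densities with respect to a common measure, and put
\[
f(y)=\prod_if_i(y_i),\qquad \Sigma(y)=\sum_\sigma f(y_\sigma),\qquad \mu_Y(\sigma)=\frac{f(Y_\sigma)}{\Sigma(Y)},\qquad Q_{ij}=\mu_Y\{\sigma:\sigma(i)=j\}.
\]
The matrix $Q$ is doubly stochastic. Since $\Sigma$ is invariant under permutations, a change of variables gives, for every $\varphi\ge0$,
\begin{equation}\label{eq:resample}
\E\sum_\sigma\mu_Y(\sigma)\varphi(Y_\sigma)=\sum_\sigma\int\frac{f(y_{\sigma^{-1}})f(y)}{\Sigma(y)}\,\varphi(y)\,dy=\E\varphi(Y).
\end{equation}
Take $\varphi(y)=\E\norm{T(y)-A}^2$, where the expectation is over any randomness in $T$. By the symmetry of $T$,
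\begin{equation}\label{eq:distortion}
\E\sum_{i,j}Q_{ij}\norm{B_j-A_i}^2=R .
\end{equation}
Next take $\varphi=\log(\Sigma/f)$. Subadditivity of entropy, \eqref{eq:resample} and convexity of log-sum-exp give
\begin{equation}\label{eq:entropy}
\E\sum_iH(Q_i)\ge\E H(\mu_Y)=\E\log\sum_\tau\prod_i\frac{f_{\tau(i)}(Y_i)}{f_i(Y_i)}\ge\log\sum_\tau e^{-\kappa\norm{A-A_\tau}^2}=:\Lambda .
\end{equation}

\noindent\emph{Step 2: the complexity term.} The normalization of $w$ cancels in $\Gamma$, so
\[
\Gamma(Q_i,A_i)=-H(Q_i)-\sum_jQ_{ij}\log w_j+\log\sum_jw_je^{-\gamma\norm{B_j-A_i}^2}.
\]
We have $\norm{B_j-A_i}^2\ge\frac12\norm{B_j-B_i}^2-\norm{B_i-A_i}^2$ and $(Kw)_i=1/w_i$. So the last term is at most $-\log w_i+\gamma\norm{B_i-A_i}^2$. Because $Q$ is doubly stochastic,
\begin{equation}\label{eq:sumgamma}
\sum_i\Gamma(Q_i,A_i)\le-\sum_iH(Q_i)-2\sum_i\log w_i+\gamma\norm{B-A}^2 .
\end{equation}
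The permanent bound for $(w_iK_{ij}w_j)$ gives $-2\sum_i\log w_i\le m+\log\per K$. Also, $\norm{A-A_\tau}^2\le2\norm{B-B_\tau}^2+8\norm{B-A}^2$ for every permutation $\tau$. Since $\kappa\le\gamma/4$,
\[
\log\per K=\log\sum_\tau e^{-\frac\gamma2\norm{B-B_\tau}^2}\le\Lambda+2\gamma\norm{B-A}^2 .
\]
Insert these bounds in \eqref{eq:sumgamma} and take expectations. By \eqref{eq:entropy}, the term $\Lambda$ cancels, and
\[
\E\sum_i\Gamma(Q_i,A_i)\le m+3\gamma R .
\]

\noindent\emph{Step 3: summing over rows.} Condition on $(Y,B)$, which is independent of $Z$, and apply Lemma~\ref{lem:oracle} to row $i$ with $\rho=Q_i$. Bound $\norm{\bar\rho-A_i}^2$ by $\sum_jQ_{ij}\norm{B_j-A_i}^2$, sum over $i$, and take expectations. By \eqref{eq:distortion} and $\lambda\gamma/p=\nu/2$,
\[
(1-3\nu)\,\E\norm{\hat A-A}^2\le(1+2\nu)R+\frac\lambda p(m+3\gamma R)=\Big(1+\frac72\nu\Big)R+\frac{\lambda m}p .
\]
Finally, $(1+\frac72\nu)/(1-3\nu)\le1+\delta$. Dividing by $mn$ proves (b).
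\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
The distance between two means is at most the Wasserstein distance. So $J=\E\hat A$ satisfies $\norm{J_i-J_j}\le L\norm{A_i-A_j}$. Summing the squares over $i$ and $j$ gives $\norm{J-\bar J}\le L\norm{A-\bar A}$. Centering is an orthogonal projection, so $\norm{J-A}\ge(1-L)\norm{A-\bar A}$. Jensen's inequality gives the first claim.

In cases (a)--(c), we take $m=2$ and choose vectors $x,y$ with disjoint supports. The matrix $A$ has rows $x+y$ and $-x-y$. The estimator $T$ outputs $\operatorname{sign}\ip x{Y_1-Y_2}\cdot A$, where $Y$ is its $p_0$-sample with missing entries read as zero. This estimator is symmetric. Let $\varepsilon=\mathbb P(T\ne A)$.

\medskip\noindent(a) Let $x=\frac12\mathbf 1$ and $y=0$. A Chernoff bound gives
\[
\MSE(T;A)\le\varepsilon\le(1-p_0+p_0\sqrt3/2)^{2n}\le e^{-np_0/4}.
\]
Let $\Pi$ be $(1+\delta)$-fair on $A$, and put $s=\frac1{2n}\ip{\mathbf 1}{\hat A_1-\hat A_2}\in[-1,1]$. Under the matrix $A'=(1-\delta)A$, fairness gives $\E s\le(1-\delta^2)/2$. So the event $\mathcal E=\{s\le\frac12-\frac{\delta^2}4\}$ has probability at least $\delta^2/6$ under $A'$.

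For $p$-samples, the likelihood ratio of $A'$ to $A$ has second moment $(1+p\delta^2/3)^{2n}\le e^{np_0/6}$ under $A$. By the Cauchy--Schwarz inequality, $\mathcal E$ has probability at least $(\delta^4/36)e^{-np_0/6}$ under $A$. On $\mathcal E$, the average squared error at $A$ is at least $(\frac12-s)^2\ge\delta^4/16$. Hence
\[
\MSE(\Pi;A)\ge(\delta^8/576)\,e^{-np_0/6},
\]
which exceeds $S\cdot\MSE(T;A)$ for large $n$.

\medskip\noindent(b), (c) Now let $A'$ have rows $x$ and $-x$. We will arrange that $\varepsilon\le1/(256S)$ and that the $p$-samples of $A$ and $A'$ are within total variation distance $1/8$. We first derive a lower bound on $L$ from these two properties.

Put $\alpha=\norm{x+y}_q\ge\norm y_q$. The $\ell^q$ error of $T$ is at most $8\alpha^2\varepsilon$. Suppose that the error of $\Pi$ is at most $S$ times as large. By Markov's inequality, with probability at least $7/8$ under $A$, we have $\norm{\hat A_i-A_i}_q\le\alpha/2$ for both $i$. The same event has probability at least $3/4$ under $A'$. So under $A'$, any coupling of the laws of $\hat A_1$ and $\hat A_2$ places them at distance at least $\alpha$ with probability at least $1/2$. Fairness at $A'$ then requires $\alpha/2\le2L\norm x_q$, and hence
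\begin{equation}\label{eq:lower}
L\ge\frac{\norm y_q}{4\norm x_q}.
\end{equation}

For (b), let $k=\lceil512S/p_0\rceil$, and take $\norm x_2^2=k/4$ and $\norm y_2=1/8$. Chebyshev's inequality gives $\varepsilon\le1/(2p_0\norm x_2^2)\le1/(256S)$. Pinsker's inequality bounds the total variation distance by $\norm y_2=1/8$. If $q<2$, let $x$ equal $1/2$ on $k$ coordinates and let $y$ be constant on the others. If $q>2$, support $y$ on one coordinate and let $x$ be constant on the others. In both cases, all entries lie in $[-\frac12,\frac12]$ for large $n$, and the right side of \eqref{eq:lower} grows as $n^{|1/q-1/2|}$.

For (c), let $y$ equal $1/2$ on one coordinate and let $x$ equal $\eta>0$ on the others. Then $\varepsilon=(1-p_0)^{2n-2}$, which is small enough for large $n$. The two samples agree unless one of two entries is observed, so their total variation distance is at most $2p\le1/8$. The right side of \eqref{eq:lower} tends to infinity as $\eta\to0$.
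\end{proof}

\end{document}
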